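\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{corollary}{Corollary}
\renewcommand{\thetheorem}{\Roman{theorem}}
\renewcommand{\thelemma}{\Roman{lemma}}
\renewcommand{\theproposition}{\Roman{proposition}}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}^*}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{A Short Convergence Proof for Private Networked\\
Federated Learning under Corrected Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the convergence of zCDP-NFL, the private networked
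algorithm of Gauthier, Gratton, Venkategowda, and Werner. Their main result
asserts exact convergence for every convex objective when the step sizes
vanish, and a rate of $O(1/n)$ under a further step-size condition. It cannot
be proved at its stated strength: both assertions fail for two clients and one
unknown. We give a short proof of a corrected theorem for the same algorithm.
Squaring the primal and dual updates and adding them yields an identity, which
reduces the analysis to that of the ordinary subgradient method. When the
subgradients grow at most linearly and the solution set is bounded, a common
step size that decreases to zero and has a divergent sum gives almost sure and
mean-square convergence of the iterates themselves. Divergence of the sum is
necessary. The same argument handles client-specific step sizes, gives an
$O(1/\sqrt{n})$ error for nonsmooth objectives, and recovers $O(1/n)$ rates for
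smooth or strongly convex ones.
\end{abstract}

\begin{keyword}
Networked Federated Learning \sep Linearized ADMM \sep Differential Privacy
\sep Subgradient Method.
\end{keyword}
\end{frontmatter}

\section{Introduction}

In networked federated learning, clients fit a common model by exchanging
estimates along the edges of a graph. These estimates reveal information about
the local data, so noise is added before they are sent. Gauthier et al.\
\cite{GGVW} proposed zCDP-NFL for this setting. It is a linearized alternating
direction method of multipliers (ADMM) whose Gaussian noise is calibrated by
zero-concentrated differential privacy (zCDP) \cite{BS}. Their main result has
two parts. Theorem III of \cite{GGVW} asserts exact convergence for convex
objectives and vanishing step sizes, and Theorem IV asserts a rate of $O(1/n)$.
Both are deduced from the error bound in Theorem II of that paper.

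The related analyses fall into two groups. The first concerns decentralized
ADMM with exact local minimization \cite{Shi,MO}, its private version
\cite{Ding}, and its linearization for smooth objectives \cite{DLM}. There the
rates are $O(1/n)$ or better. The second concerns methods that access a
nonsmooth objective through subgradients. The closest works are stochastic ADMM
\cite{Ouyang} and the server-based DP-ADMM \cite{Huang}, which obtain
$O(1/\sqrt n)$ for averaged iterates under uniform bounds on the subgradients.
For a stochastic primal-dual method, \cite{BHS} proves almost sure convergence
of averages with square-summable steps. For the decentralized subgradient
method, which has no dual variable, \cite{WYD} treats the last iterate under
strong convexity and linear growth. We know of no earlier correction of
\cite{GGVW}.

This paper shows that Theorems II, III, and IV of \cite{GGVW} are false as
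stated. We therefore prove a corrected result, not the original one. It keeps
the algorithm, the noise, and the conclusion of exact convergence, and it
requires neither smoothness nor strong convexity. It adds three main
hypotheses: the step sizes have a divergent sum, they are nonincreasing, and
the subgradients grow at most linearly. Examples show that none of the three
can be deleted. For the last iterate we also assume a bounded solution set and
comparable step sizes across clients. Our bound for the averaged iterate needs
neither of these two conditions.

The proof adds two squared equations and applies the subgradient inequality. It
needs no edge variables, no separate consensus estimate, no a priori bound on
the iterates, and no martingale convergence theorem. Measuring primal and dual
errors in one weighted norm is standard \cite{CP,HY,Shi}. Our simplification is
to write this computation as an identity that retains a negative term in the
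dual error. The whole energy is then damped, and the classical argument for
divergent-series steps \cite[Chapter 2]{Shor} applies. The test point that we
use for unbounded subgradients comes from the analysis of functions with a
quadratic upper bound \cite{GTD}; see also \cite{Grimmer}. No result of
\cite{GGVW} is used.

Section \ref{sec:alg} recalls the algorithm, and Section \ref{sec:counter}
states the counterexamples, which are verified in the appendices. Section
\ref{sec:conv} contains the complete convergence proof and the rates.

\textit{Mathematical notations:} We write $\norm{\cdot}$ for the Euclidean norm
and the induced matrix norm, and $\norm{v}_A^2=\ip{v}{Av}$ for a positive
semidefinite $A$. Monotonicity of a matrix sequence refers to the semidefinite
order $\preceq$. The pseudoinverse of $A$ is $A^\dagger$, and $\partial f$ is
the subdifferential of $f$. A vector without a client index stacks the vectors
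of all clients, and a $K\times K$ matrix acts on such vectors blockwise.

\section{Linearized Private Networked Learning}\label{sec:alg}

\subsection{Empirical Risk Minimization over a Network}

There are $K\geqslant2$ clients on a connected undirected graph with Laplacian
$L$ and signless Laplacian $L_+$. Both matrices are positive semidefinite.
Client $k$ has neighbor set $\mathcal N_k$ and a convex objective
$f_k:\R^P\to\R$, namely the mean loss on its $M_k$ samples plus a regularizer.
The problem is
\begin{equation}\label{problem}
 \min_{x\in\R^{KP}} f(x)=\sum_{k=1}^K f_k(x_k)
 \quad\text{s.t.}\quad x_1=\dots=x_K .
\end{equation}
Its solution set $\X$ is assumed nonempty. We write $f^*$ for the optimal value
and $d(x)$ for the distance from $x$ to $\X$.

\subsection{Perturbed Updates}

Let $x_k^n$ be the message of client $k$ at iteration $n$, denoted
$\widetilde{\mathbf w}_k^{(n)}$ in \cite{GGVW}. Fix a penalty $\rho>0$ and
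deterministic step sizes $\eta_k^{(n)}>0$. Starting from $x^0=\gamma^0=0$,
zCDP-NFL selects $g_k^n\in\partial f_k(x_k^n)$, measurably in the past, and
computes
\begin{align}
 w_k^{n+1}&=\arg\min_w\ \ip{g_k^n+\gamma_k^n}{w}
 +\frac{\norm{w-x_k^n}^2}{2\eta_k^{(n+1)}}
 +\rho\sum_{l\in\mathcal N_k}\Bigl\lVert w-\frac{x_k^n+x_l^n}{2}\Bigr\rVert^2,
 \label{primal}\\
 x^{n+1}&=w^{n+1}+\xi^{n+1},\qquad
 \gamma^{n+1}=\gamma^n+\rho Lx^{n+1}.\label{dual}
\end{align}
The perturbations $\xi_k^n\sim\mathcal N(0,\sigma_k^2(n)I_P)$ are independent.
With the diagonal matrices
\[
 H_n=\operatorname{diag}\bigl(1/\eta_k^{(n+1)}\bigr),\qquad
 B_n=H_n+2\rho\operatorname{diag}\bigl(|\mathcal N_k|\bigr),
\]
the optimality condition of \eqref{primal} reads
\begin{equation}\label{step}
 B_n(x^{n+1}-x^n)=-g^n-\gamma^n-\rho Lx^n+B_n\xi^{n+1}.
\end{equation}
We put $\bar\eta_n=\max_k\eta_k^{(n+1)}$. The error in \cite{GGVW} is measured
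at the average $\bar x^T=\frac1T\sum_{n=1}^Tx^n$.

\subsection{Noise Calibration}

Suppose the subgradients of the loss are bounded by $c_1$. Given the earlier
messages, replacing one sample changes $g_k^n$ by at most $2c_1/M_k$. A Gaussian
mechanism with sensitivity $\Delta$ and variance $\Delta^2/(2\varphi)$ is
$\varphi$-zCDP \cite{BS}. By \eqref{step}, message $n+1$ thus has privacy budget
$\varphi_k\tau^{-n}$, where $0<\tau<1$, when
\begin{equation}\label{calib}
 \sigma_k^2(n+1)=\frac{2c_1^2\,\tau^n}{M_k^2\,[B_n]_{kk}^2\,\varphi_k}.
\end{equation}
This is the calibration of \cite{GGVW}, and our corrections do not affect it.
Until Section \ref{sec:trade}, we assume only that $0<\sigma_k^2(n)=O(\tau^n)$.

\section{Analysis of the Original Assumptions}\label{sec:counter}

Besides convexity, \cite[Theorem III]{GGVW} assumes only $\eta_k^{(n)}\to0$.
The condition in \cite[Theorem IV]{GGVW} is $\sum_n\norm{D^{(n)}}^2<\infty$,
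where $D^{(n)}=\operatorname{diag}\bigl((2\eta_k^{(n)})^{-1/2}\bigr)$. It is
presented as a strengthening of the first condition, but it forces
$\eta_k^{(n)}\to\infty$. The intended condition may have been
$\sum_n\eta_k^{(n)}<\infty$. The following result covers both readings.

\begin{proposition}\label{prop:false}
Let $K=2$, $P=1$, $\rho>0$, and $\eta_1^{(n)}=\eta_2^{(n)}=\eta^{(n)}$.
\begin{enumerate}
\item[(i)] If $\sum_n\eta^{(n)}<\infty$, there is a least absolute deviation
problem with $\E f(\bar x^T)-f^*\geqslant2$ for all $T$, on which $x^n$ fails to
converge to the solution with probability at least $1/2$. For
$\eta^{(n)}=n^{-3}$, it also violates \cite[Theorem II]{GGVW}.
\item[(ii)] If $\inf_n\eta^{(n)}>0$, there is a quadratic problem with
$\E f(\bar x^T)\to\infty$, and a least absolute deviation problem on which
$x^n$ almost surely has no limit.
\item[(iii)] If $\eta^{(n)}\to0$, no constant $c$ gives
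$\E f(\bar x^T)-f^*\leqslant c/T$ for all $T$ and all problems
$f_1(w)=f_2(w)=s|w-2|$ with $0<s\leqslant1$.
\end{enumerate}
\end{proposition}
\begin{proof}
See \ref{app:false}.
\end{proof}

Requiring a divergent sum of step sizes does not by itself repair the theorem.

\begin{proposition}\label{prop:needed}
For $K=2$, $P=1$, and a common step size with $\eta^{(n)}\to0$ and
$\sum_n\eta^{(n)}=\infty$, mean-square convergence of $x^n$ to the solution can
fail (i) for a quartic objective with $\eta^{(n)}=1/n$, and (ii) for a quadratic
objective with nonmonotone step sizes.
\end{proposition}
\begin{proof}
See \ref{app:needed}.
\end{proof}

Every example has a unique solution and a loss with bounded subgradients, the
quadratic or quartic term being the regularizer. The examples therefore also
satisfy the assumption used for privacy in \cite{GGVW}.

\section{Convergence Analysis}\label{sec:conv}

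At a solution of \eqref{problem}, the sum rule for subdifferentials provides a
subgradient $g^*$ of $f$ with $\sum_kg_k^*=0$. Define
\[
 J(x)=f(x)-f^*-\ip{g^*}{x}.
\]
Since $g^*$ is orthogonal to all consensus vectors, the convex function $J$ is
nonnegative and vanishes on $\X$.

\begin{assumption}\label{A}
There are $G,\Lambda\geqslant0$ such that $\norm{g-g^*}\leqslant G+\Lambda d(x)$
for all $x$ and all $g\in\partial f(x)$.
\end{assumption}

This holds if $f$ is a Lipschitz convex function plus a convex function with
Lipschitz gradient. It thus covers the elastic net, least absolute deviation,
and ridge problems of \cite{GGVW}. It makes every iterate square integrable, by
\eqref{step} and induction. The subgradient inequality at $x^*+v$ also gives
\begin{equation}\label{growth}
 J(x^*+v)\leqslant G\norm v+\Lambda\norm v^2
 \qquad(x^*\in\X,\ v\in\R^{KP}).
\end{equation}

\begin{assumption}\label{B}
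For every $k$, the sequence $\eta_k^{(n)}$ is nonincreasing.
\end{assumption}

We fix weights $\omega_n>0$ such that $\omega_nH_n$ is nonincreasing. Such
weights always exist, and they are nonincreasing by Assumption \ref{B}. In the
main case, $\eta_k^{(n)}=\kappa_k\eta^{(n)}$ with constants $\kappa_k>0$, we take
$\omega_n=\eta^{(n+1)}$.

\subsection{Alternative Representation}

For $x^*\in\X$, put $e^n=x^n-x^*$, $u^n=\gamma^n+g^*$, and
$h^n=g^n-g^*\in\partial J(x^n)$. Let
\[
 S_n=B_n-\rho L=H_n+\rho L_+\succeq H_n,\qquad C=(\rho L)^\dagger .
\]
Substituting $\gamma^n=\gamma^{n+1}-\rho Lx^{n+1}$ in \eqref{step} and using
$Lx^*=0$, we can write the algorithm as
\begin{align}
 S_ne^{n+1}+u^{n+1}&=S_ne^n-h^n+B_n\xi^{n+1},\label{one}\\
 u^{n+1}-\rho Le^{n+1}&=u^n.\label{two}
\end{align}
The blocks of $u^{n+1}$ sum to zero and the graph is connected, so
$\rho LCu^{n+1}=u^{n+1}$. Take $\norm{\cdot}^2_{S_n^{-1}}$ in \eqref{one} and
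$\norm{\cdot}_C^2$ in \eqref{two}, and add. The cross terms
$\pm2\ip{u^{n+1}}{e^{n+1}}$ cancel, which leaves
\begin{equation}\label{identity}
 \norm{e^{n+1}}_{B_n}^2+\norm{u^{n+1}}_{C+S_n^{-1}}^2
 =\norm{S_ne^n-h^n+B_n\xi^{n+1}}_{S_n^{-1}}^2+\norm{u^n}_C^2 .
\end{equation}

\subsection{Convergence Proof}

Define the energy, the dissipation, and the noise level by
\begin{align*}
 V_n&=\omega_n\bigl(\norm{e^n}_{B_n}^2+\norm{u^n}_{C+S_n^{-1}}^2\bigr),\\
 \Gamma_n&=2J(x^n)+\rho\norm{x^n}_L^2+\norm{u^n}_{S_n^{-1}}^2,
 \qquad \nu_n^2=\E\norm{B_n\xi^{n+1}}^2 .
\end{align*}
Only $V_n$ depends on the choice of $x^*$.

\begin{lemma}\label{lem}
Under Assumptions \ref{A} and \ref{B}, there is a constant $c$ such that, for
every $x^*\in\X$ and every $n$ with $4\Lambda\bar\eta_n\leqslant1$,
\begin{align}
 \sqrt{V_{n+1}}&\leqslant
 \sqrt{V_n-\omega_n\Gamma_n+2G^2\omega_n\bar\eta_n}+c\norm{\xi^{n+1}},
 \label{path}\\
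 \E V_{n+1}&\leqslant\E V_n-\omega_n\E\Gamma_n
 +\omega_n\bar\eta_n(2G^2+\nu_n^2).\label{mean}
\end{align}
\end{lemma}
\begin{proof}
Let $v=S_n^{-1}h^n$. The subgradient inequality at $x^n$, tested at $x^*+v$, is
$J(x^*+v)\geqslant J(x^n)+\norm v_{S_n}^2-\ip{h^n}{e^n}$. Hence
\begin{align*}
 \norm{S_ne^n-h^n}_{S_n^{-1}}^2
 &=\norm{e^n}_{S_n}^2-2\ip{h^n}{e^n}+\norm v_{S_n}^2\\
 &\leqslant\norm{e^n}_{S_n}^2-2J(x^n)+\bigl[2J(x^*+v)-\norm v_{S_n}^2\bigr].
\end{align*}
By \eqref{growth} and $S_n\succeq I/\bar\eta_n$, the bracket is at most
$2G\norm v-\norm v^2/(2\bar\eta_n)\leqslant2G^2\bar\eta_n$. Since
$\norm{e^n}_{S_n}^2=\norm{e^n}_{B_n}^2-\rho\norm{x^n}_L^2$, we get
\[
 Y_n:=\omega_n\bigl(\norm{S_ne^n-h^n}_{S_n^{-1}}^2+\norm{u^n}_C^2\bigr)
 \leqslant V_n-\omega_n\Gamma_n+2G^2\omega_n\bar\eta_n .
\]
The matrices $\omega_nB_n$ and $\omega_n(C+S_n^{-1})$ are nonincreasing, so
$V_{n+1}$ is at most $\omega_n$ times either side of \eqref{identity}. Put
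$t_n=\sqrt{\omega_n}\,\norm{B_n\xi^{n+1}}_{S_n^{-1}}$. The triangle inequality
gives $\sqrt{V_{n+1}}\leqslant\sqrt{Y_n}+t_n$. As $\xi^{n+1}$ is centered and
independent of the past, we also have $\E V_{n+1}\leqslant\E Y_n+\E t_n^2$.
Finally, $S_n^{-1}\preceq H_n^{-1}$ gives
$\E t_n^2\leqslant\omega_n\bar\eta_n\nu_n^2$ and
$t_n^2\leqslant\norm{\omega_nB_n}\,\norm{H_n^{-1}B_n}\,\norm{\xi^{n+1}}^2$,
and both matrix norms are largest at $n=0$.
\end{proof}

The next theorem replaces \cite[Theorem III]{GGVW}. For
$\eta_k^{(n)}=\kappa_k\eta^{(n)}$, its step-size conditions hold whenever
$\eta^{(n)}$ decreases to zero and $\sum_n\eta^{(n)}=\infty$. By Proposition
\ref{prop:false}(i), this last condition is necessary.

\begin{theorem}\label{thm:conv}
Let Assumptions \ref{A} and \ref{B} hold and let $\X$ be bounded. Suppose that
$\bar\eta_n\to0$, $\sum_n\omega_n=\infty$, and $\inf_n\omega_n/\bar\eta_n>0$.
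Then $d(x^n)$ and $d(\bar x^n)$ tend to zero almost surely and in mean square.
Moreover, $f(x^n)$ and $f(\bar x^n)$ tend to $f^*$ almost surely and in mean.
\end{theorem}
\begin{proof}
Let $r_n=\min_{x^*\in\X}\sqrt{V_n}$ and $\beta=\norm{\omega_0B_0}$. From
$\omega_nS_n\preceq\omega_nB_n\preceq\beta I$ we get
$\omega_nI\preceq\beta S_n^{-1}$, and therefore
\begin{equation}\label{compare}
 \frac{\omega_n}{\bar\eta_n}\,d(x^n)^2\leqslant r_n^2\leqslant
 \beta\,d(x^n)^2+(\beta\norm C+\omega_0)\norm{u^n}_{S_n^{-1}}^2 .
\end{equation}
The nonnegative convex function $2J+\rho\norm{\cdot}_L^2$ vanishes exactly on
$\X$. For $\delta>0$ it has a positive minimum on the compact set $\{d=\delta\}$,
and by convexity the same lower bound holds on $\{d\geqslant\delta\}$. Fix
$\varepsilon>0$. By \eqref{compare}, there is thus a deterministic $m>0$,
independent of $n$, such that $r_n\geqslant\varepsilon$ implies
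$\Gamma_n\geqslant2m$.

Choose $N$ so that $4\Lambda\bar\eta_n\leqslant1$ and
$2G^2\bar\eta_n\leqslant\min\{m,\varepsilon^2/\omega_0\}$ for $n\geqslant N$, and
put $s_n=c\norm{\xi^{n+1}}$. Applying \eqref{path} at the point $x^*$ that
attains $r_n$, we obtain, for $n\geqslant N$,
\begin{equation}\label{cases}
 r_{n+1}\leqslant s_n+
 \begin{cases}
 r_n-m\omega_n/(2r_n)&\text{if }r_n\geqslant\varepsilon,\\
 2\varepsilon&\text{if }r_n<\varepsilon .
 \end{cases}
\end{equation}
By induction,
\begin{equation}\label{trap}
 \sup_{n\geqslant j}r_n\leqslant\max\{r_j,2\varepsilon\}+\sum_{n\geqslant j}s_n
 \qquad(j\geqslant N).
\end{equation}
The sum $\sum_ns_n$ is square integrable by Minkowski's inequality, since
$\sum_n\sigma_k(n)<\infty$. Hence $\sup_{n\geqslant N}r_n$ is square integrable,
and both are almost surely finite. As $\sum_n\omega_n=\infty$, the first case of
\eqref{cases} cannot hold for all large $n$. So $r_j<\varepsilon$ infinitely
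often, and \eqref{trap} gives $\limsup_nr_n\leqslant2\varepsilon$. Thus $r_n\to0$
almost surely, and in mean square by dominated convergence.

The claim for $d(x^n)$ follows from \eqref{compare}, and the claim for
$d(\bar x^n)$ from the convexity of $d$. The claims for $f$ follow because
\eqref{growth} gives $|f(x)-f^*|\leqslant(G+\norm{g^*})d(x)+\Lambda d(x)^2$.
\end{proof}

\subsection{Convergence Properties}

Rates follow by summing \eqref{mean}. The average $\bar x^T$ need not be a
consensus vector, so $f(\bar x^T)-f^*$ can be negative. We therefore bound its
absolute value together with the disagreement. The next theorem replaces
\cite[Theorem II]{GGVW}. It allows an unbounded $\X$ and step sizes that are not
comparable across clients.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{A} and \ref{B} hold with $4\Lambda\bar\eta_0\leqslant1$. Fix
$x^*\in\X$ and $T\geqslant1$, and put
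$R_T=\omega_T^{-1}\bigl(V_0+\sum_{n=0}^T\omega_n\bar\eta_n(2G^2+\nu_n^2)\bigr)$.
Then
\[
 \E|f(\bar x^T)-f^*|\leqslant\frac{3R_T}{T},\qquad
 \rho\,\E\norm{\bar x^T}_L^2\leqslant\frac{4R_T}{T^2}.
\]
\end{theorem}
\begin{proof}
Summing \eqref{mean} and using $\omega_n\geqslant\omega_T$ gives
$\sum_{n=1}^T\E\Gamma_n\leqslant R_T$ and $\E\norm{u^n}_C^2\leqslant R_T$ for
$0\leqslant n\leqslant T$. By convexity, the first bound gives
$\E J(\bar x^T)\leqslant R_T/(2T)$. Since $\gamma^T=u^T-u^0$, the second gives
$\E\norm{\gamma^T}_C^2\leqslant4R_T$. This is the disagreement bound, because
$\gamma^T=\rho TL\bar x^T$ by \eqref{dual}. Finally $g^*=u^0$, so
\[
 \E|\ip{g^*}{\bar x^T}|=\tfrac1T\,\E|\ip{u^0}{C\gamma^T}|\leqslant2R_T/T
\]
by the Cauchy--Schwarz inequality. Now use $f(x)-f^*=J(x)+\ip{g^*}{x}$.
\end{proof}

Parts (ii) and (iii) below are valid forms of the $O(1/n)$ rate claimed in
\cite[Theorem IV]{GGVW}.

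\begin{corollary}
Let Assumption \ref{A} hold.
\begin{enumerate}
\item[(i)] If $\eta_k^{(n)}=\kappa_kn^{-\alpha_k}$ with $0<\alpha_k<1$ and
$4\Lambda\kappa_k\leqslant1$, both errors in Theorem \ref{thm:rate} tend to zero.
If every $\alpha_k=1/2$, then $\E|f(\bar x^T)-f^*|=O(\log T/\sqrt T)$.
\item[(ii)] If $f$ has a $\Lambda$-Lipschitz gradient and the step sizes are
constants $\eta_k$ with $4\Lambda\eta_k\leqslant1$, then
$\E|f(\bar x^T)-f^*|=O(1/T)$.
\item[(iii)] If every $f_k$ is $\mu$-strongly convex, possibly nonsmooth, and
$\eta_k^{(n)}=\kappa/n$ with $\kappa>\max\{1/\mu,\norm C\}$, then
$\E\norm{x^n-x^*}^2=O(1/n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In each case $B_n$ grows at most linearly, so $\sum_n\nu_n^2<\infty$. For (i),
let $\alpha$ and $\alpha'$ be the largest and smallest exponents, and take
$\omega_n=(n+1)^{-\alpha}$. Then
$R_T/T=O\bigl((T^{\alpha-1}+T^{-\alpha'})\log T\bigr)$. For (ii), take $G=0$ and
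$\omega_n=1$, so that $R_T$ is bounded.

For (iii), take $\omega_n=\kappa/(n+1)$. Both $\omega_nB_n$ and $\omega_nS_n$ tend
to $I$, and $2J(x^n)\geqslant\mu\norm{e^n}^2$. Hence
$V_n\leqslant(\max\{1/\mu,\norm C\}+o(1))\Gamma_n$ with a deterministic $o(1)$.
By \eqref{mean}, there are $q>1$ and $b$ such that, for large $n$,
\[
 \E V_{n+1}\leqslant\Bigl(1-\frac q{n+1}\Bigr)\E V_n+\frac b{(n+1)^2}.
\]
As in \cite{Chung}, the bound $\E V_n\leqslant b'/n$ passes from $n$ to $n+1$
when $b'\geqslant b/(q-1)$ and $n+1\geqslant q$. Choose $b'$ large enough to
start the induction, and note that $\norm{e^n}^2\leqslant V_n$.
\end{proof}

\subsection{Privacy Accuracy Trade-off}\label{sec:trade}

Under \eqref{calib}, $\nu_n^2=2Pc_1^2\tau^n\sum_k(M_k^2\varphi_k)^{-1}$. For a
common constant step size $\eta$ with $4\Lambda\eta\leqslant1$, Theorem
\ref{thm:rate} with $\omega_n=\eta$ gives
\[
 \E|f(\bar x^T)-f^*|\leqslant\frac{3V_0}{\eta T}+12G^2\eta
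 +\frac{6Pc_1^2\,\eta}{(1-\tau)T}\sum_{k=1}^K\frac1{M_k^2\varphi_k}.
\]
Here $V_0\to\norm{x^*}^2$ as $\eta\to0$, so a step size of order $T^{-1/2}$ gives
an $O(1/\sqrt T)$ error for nonsmooth objectives. The last term is the cost of
privacy. The accumulated budget $\varphi_k\sum_{n<T}\tau^{-n}$ is unbounded in
$T$, so Theorem \ref{thm:conv} does not assert exact convergence at a fixed
total budget.

\section{Conclusions and Future Directions}

The convergence claims for zCDP-NFL fail under their original assumptions. Under
the corrected ones, exact convergence and the rates all follow from identity
\eqref{identity} and Lemma \ref{lem}. We have not determined how far the
boundedness of the solution set and the comparability of the step sizes can be
relaxed for the last iterate.

\appendix

\section{Proof of Proposition \ref{prop:false}}\label{app:false}

Put $a_n=(2\rho+1/\eta^{(n+1)})^{-1}\leqslant\eta^{(n+1)}$, $A_T=\sum_{n<T}a_n$,
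and $y_n=(x_1^n+x_2^n)/2$. Averaging the two rows of \eqref{step} removes the
dual and Laplacian terms:
\begin{equation}\label{avg}
 y_{n+1}=y_n-\tfrac12a_n(g_1^n+g_2^n)+\tfrac12(\xi_1^{n+1}+\xi_2^{n+1}),
 \qquad y_0=0 .
\end{equation}
For $f_1(w)=f_2(w)=s|w-\theta|$, this gives $\E y_n\leqslant sA_T$ for
$n\leqslant T$. Hence
\begin{equation}\label{lower}
 \E f(\bar x^T)-f^*\geqslant2s(\theta-sA_T).
\end{equation}

\textit{Part (i).} Take $s=1$ and $\theta=A_\infty+1$ in \eqref{lower}. By
\eqref{avg}, $\limsup_ny_n$ is at most $\theta-1$ plus a convergent centered
Gaussian series, which is nonpositive with probability $1/2$.

Now let $\eta^{(n)}=n^{-3}$, $\delta^n=x^{n+1}-x^n$, and
$Z_n=1+\max_{j\leqslant n}(\E\norm{x^j}^2)^{1/2}$. Since
$\gamma^n=\rho L\sum_{j\leqslant n}x^j$ and $g^n$ is bounded, \eqref{step} gives
$(\E\norm{\delta^n}^2)^{1/2}\leqslant c(n+1)^{-2}Z_n$ for a constant $c$. Then
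$Z_{n+1}\leqslant(1+c(n+1)^{-2})Z_n$, so $Z_n$ is bounded and
$\E\norm{\delta^n}^2=O(n^{-4})$. Apart from nonpositive terms and terms of
expectation $O(1/T)$, the right side of \cite[Theorem II]{GGVW} is an average
over $n\leqslant T$ of fixed positive multiples of
\[
 -2\ip{Qx^n}{Qx^{n+1}},\quad
 -\frac{\ip{x^n-x^*}{\delta^n}}{\sqrt{\eta^{(n+1)}}},\quad
 \ip{x^*}{L_+(\delta^n-\delta^{n-1})},\quad
 \norm{\delta^n}_{L_+}^2,
\]
where $Q=(L/2)^{1/2}$. The first is at most $\norm{Q\delta^n}^2$, so each
expectation is bounded above by $O(n^{-1/2})$. The expectation of the right side
thus has upper limit at most $0$, while the left side is at least $2$.

\textit{Part (ii).} Here $a=\inf_na_n>0$. Take $f_1(w)=f_2(w)=2w^2/a-w$, with
minimizer $a/4$. By \eqref{avg}, the numbers $p_n=\E y_n-a/4$ satisfy
$p_{n+1}=(1-4a_n/a)p_n$, so $|p_{n+1}|\geqslant3|p_n|$. Therefore
$|\sum_{n=1}^Tp_n|\geqslant|p_T|/2\geqslant3^Ta/8$, and Jensen's inequality gives
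$\E f(\bar x^T)\to\infty$.

For the second claim, take $f_1(w)=2|w|$ and $f_2(w)=|w|$. Almost surely, no
message with $n\geqslant1$ is zero, so $|g_1^n+g_2^n|\geqslant1$. The noise tends
to zero almost surely, and \eqref{avg} gives
$\liminf_n|y_{n+1}-y_n|\geqslant a/2$.

\textit{Part (iii).} Take $\theta=2$ and $s=1/(1+A_T)$ in \eqref{lower}. The error
is at least $2/(1+A_T)$, and $A_T=o(T)$. \qed

\section{Proof of Proposition \ref{prop:needed}}\label{app:needed}

We take $\rho=1/2$ and keep the notation $a_n$. Every value $a_n\in(0,1)$ comes
from a positive step size.

\textit{Part (i).} We adapt the known quartic example for gradient steps; see
\cite[Proposition 7]{WYD}, which credits Mai and Johansson. Let
$f_1(w)=f_2(w)=w^4/4$ and $z_n=\max_k|x_k^n|$. With positive probability,
$z_1\geqslant4$ and $|\xi_k^n|\leqslant1$ for all $k$ and all $n\geqslant2$. On
this event, suppose $z_{j+1}\geqslant2z_j$ for $1\leqslant j<n$. Then
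$z_n\geqslant2^{n+1}$ and $|\gamma_k^n|\leqslant\sum_{j\leqslant n}z_j\leqslant2z_n$.
Since $a_n=1/(n+2)$ and $z_n^2-3\geqslant4(n+2)$, \eqref{step} gives
\[
 z_{n+1}\geqslant\frac{z_n^3-3z_n}{n+2}-z_n-1\geqslant2z_n .
\]
Hence $z_n\to\infty$ on this event.

\textit{Part (ii).} Let $f_1(w)=w^2/2-w$ and $f_2(w)=w^2/2+w$, so the solution is
$0$. The numbers $p_n=\E(x_1^n-x_2^n)/2$ and $q_n=\E\gamma_1^n-1$ satisfy
\[
 p_{n+1}=p_n-a_n(2p_n+q_n),\qquad q_{n+1}=q_n+p_{n+1},\qquad(p_0,q_0)=(0,-1).
\]
This linear map has determinant $1-2a_n$. If all $a_n\in(0,1/2)$, the state is
never zero, and $p_n$ cannot vanish twice in a row.

We build the schedule in stages $j=3,4,\dots$. First take $j$ or $j+1$ steps with
$a_n=1/j$, ending at a state $(p,q)$ with $p\ne0$. A further $N$ steps with
$a_n=0$ would lead to $(p,q+Np)$. For large $N$, one more step with $a_n=1/j$
would then make the first coordinate exceed $1$ in absolute value. By
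continuity, this remains true when the zeros are replaced by a small enough
value in $(0,1/j)$. The resulting step sizes tend to zero and have a divergent
sum, yet $|p_n|>1$ infinitely often. \qed

\end{document}
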